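# On the Size of Explanation Graphs for Score-Based Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Explanation graphs (XpG's) reduce the computation of abductive and contrastive explanations to graph reachability, and every decision graph has an XpG of its own size. This paper shows that the approach breaks down when the edges of a decision diagram carry additive scores, although explanations remain computable in polynomial time. It constructs an ordered binary decision diagram with $m$ features, $m$ non-terminal nodes and integer scores of $O(m^{3/10}\log m)$ bits, together with an instance for which every XpG has $2^{\Omega(m^{1/10})}$ nodes. The bound is unconditional, and the XpG may test features in any order and any number of times. For the constructed family, the bound is tight up to a logarithmic factor in the exponent. The lower bound extends to tree-augmented naive Bayes classifiers with multi-valued features and parameters of polynomial bit length. Finally, it shows that deciding whether a subgraph of a fixed $m$-arc graph, with lengths given in binary, contains a short source-sink path can require monotone formulas of size $2^{\Omega(m^{1/10})}$.

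## 1 Introduction

Formal explanations of a prediction come in two kinds. An abductive explanation is a minimal set of features whose values force the prediction (Shih, Choi, and Darwiche 2018). A contrastive explanation is a minimal set of features that can be changed to alter it (Ignatiev et al. 2020).

Huang et al. (2021a) showed that one explanation of either kind can be found in polynomial time for decision graphs. They map the classifier and the instance to an *explanation graph* (XpG), and then work only with reachability in that graph. Their algorithms therefore cover every classifier that can be reduced to a small XpG. This raises the question of how far beyond decision graphs such reductions go.

Lower bounds on compiling a classifier do not answer this question. An XpG describes a single instance, and it may test a feature repeatedly. For example, linear classifiers on $m$ boolean features can require ordered binary decision diagrams (OBDDs) of size $2^{\Omega(\sqrt m)}$ (Hosaka et al. 1997). Nevertheless, it follows from Beimel and Weinreb (2006) that they have XpG's of size $m^{O(\log m)}$, however large their weights are (see Section 6).

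XpG's thus cope with decision diagrams, and they cope with sums of weights. This paper considers the simplest combination of the two: an OBDD that adds up scores along the path taken and compares the total with a threshold. Such a classifier is easy to explain, since it suffices to replace reachability by a longest-path or shortest-path computation. The paper proves the following results.

1. There are scored OBDDs with $m$ non-terminal nodes and scores of $O(m^{3/10}\log m)$ bits such that, for one instance, every XpG has $2^{\Omega(m^{1/10})}$ nodes. For this family, $2^{O(m^{1/10}\log m)}$ nodes suffice (Proposition 8).
2. A scored OBDD with $n$ nodes and $\ell$-bit scores always has XpG's of size $O(n^2 2^{\ell})$. This cannot be improved to $n^{O(1)}2^{O(\ell^{c})}$ for any $c<1/3$ (Propositions 1 and 8).
3. A $2^{\Omega(m^{1/10})}$ lower bound also holds for tree-augmented naive Bayes classifiers with at most $2m$ features, domains of polynomial size and parameters of polynomial bit length. The tree can be a path with leaves attached (Proposition 9).
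4. The threshold shortest-path function of an acyclic graph with $m$ arcs, and with fixed lengths of polynomially many bits, can require monotone formulas of size $2^{\Omega(m^{1/10})}$ (Proposition 10). To the best of our knowledge, the strongest earlier bound was the $m^{\Omega(\log m)}$ inherited from connectivity (Karchmer and Wigderson 1990).

Section 2 fixes the notation. Section 3 introduces scored OBDDs and the hard family. Section 4 proves the main combinatorial result, and Section 5 derives the size bounds from it. Section 6 discusses earlier work, and Section 7 concludes.

## 2 Preliminaries

**Classifiers and explanations.** A classifier is a non-constant function $\kappa$ on a feature space $\mathbb F$, with a finite set $\mathcal F$ of features. All classifiers in this paper have classes $0$ and $1$. Fix an instance $\mathbf v\in\mathbb F$. A set $Z\subseteq\mathcal F$ is a *weak CXp* if some $\mathbf x$ that agrees with $\mathbf v$ outside $Z$ has $\kappa(\mathbf x)\ne\kappa(\mathbf v)$. A contrastive explanation (CXp) is a minimal weak CXp. An abductive explanation (AXp) is a minimal set whose complement is not a weak CXp.

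**Explanation graphs.** An XpG $\mathcal D$ (Huang et al. 2021a) is a rooted directed acyclic graph whose edges and terminals are labeled $0$ or $1$. Each non-terminal node tests a variable $s_i$, with $i\in\mathcal F$, and has at most one outgoing 1-edge. Following 1-edges from the root leads to a 1-terminal.

Given a boolean vector $\mathbf s$, an edge can be traversed if it is a 1-edge, or if it leaves a node whose variable has value $0$. The evaluation function has $\sigma_{\mathcal D}(\mathbf s)=0$ iff a 0-terminal can be reached from the root.

**Definition 1.** An XpG $\mathcal D$ *represents* $(\kappa,\mathbf v)$ if, for all $\mathbf s$, we have $\sigma_{\mathcal D}(\mathbf s)=0$ iff $\{i: s_i=0\}$ is a weak CXp.

By monotonicity, this says exactly that $\mathcal D$ has the same AXps and CXps as $(\kappa,\mathbf v)$. Huang et al. show that an OBDD for $\kappa$ yields, for every $\mathbf v$, a representing XpG on the same nodes.

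**Networks.** The lower bound is proved for a more permissive model, also known as a monotone nondeterministic branching program.

**Definition 2.** A *network* over $\mathcal F$ is a directed multigraph with a root and a set of accepting nodes. Each edge is either unlabeled or labeled with a feature. A path is *open under* $Z\subseteq\mathcal F$ if all its labels are in $Z$. The network *accepts* $Z$ if some path from the root to an accepting node is open under $Z$.

An XpG that represents $(\kappa,\mathbf v)$ gives a network on the same nodes that accepts exactly the weak CXps. The 1-edges are left unlabeled, each 0-edge is labeled with the feature tested at its tail, and the 0-terminals are accepting.

## 3 Scored Decision Diagrams

**Definition 3.** A *scored OBDD* is an OBDD with unlabeled terminals, an integer score on each edge, and an integer threshold $\theta$. It predicts $1$ on $\mathbf x$ iff the scores on the path selected by $\mathbf x$ add up to at least $\theta$.

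These are essentially edge-valued decision diagrams (Lai and Sastry 1992) followed by a threshold.

**Proposition 1.** *Consider a scored OBDD with $n$ nodes and scores of absolute value at most $2^\ell$, and any instance. One AXp and one CXp can be computed in time polynomial in $n$, $\ell$ and $|\mathcal F|$. Moreover, there is a representing XpG with $O(n^22^\ell)$ nodes.*

*Proof.* To test whether $Z$ is a weak CXp, delete the edges that contradict $\mathbf v$ on a feature outside $Z$. No feature occurs twice on a path. Hence the remaining root-terminal paths are exactly those selected by points that agree with $\mathbf v$ outside $Z$. Compute their largest and smallest total score by dynamic programming, and compare these with $\theta$. Deleting features one at a time, using this test, gives an AXp or a CXp.

For the second claim, pair each node with the score accumulated on reaching it. This gives an ordinary OBDD with $O(n^22^\ell)$ nodes. ∎

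**Tables and paths.** Fix an integer $d\ge7$, and set
$$r=4d,\qquad L=2d^2(d+1),\qquad q=5000\,d^3,\qquad \beta=rq .$$
A *table* is an $r\times L$ matrix with entries in $\{0,\dots,q\}$, and its positions $(i,t)$ are *cells*. A table is *balanced* if every column adds up to $rq/2$. Let $\mathbb B$ be the set of balanced tables. The weight of a table $a$ is
$$w(a)=\sum_{i=1}^r\sum_{t=1}^L a_{i,t}\,\beta^{L-t},$$
which is the sum of its rows read as numbers in base $\beta$. All balanced tables have the same weight, denoted $\theta$. No table weighs more than $2\theta$.

The layered graph $H_d$ has vertices $o_0,\dots,o_r$, and a vertex $(i,t,j)$ for each cell $(i,t)$ and each value $j\in\{0,\dots,q\}$. For each row $i$ it has the following arcs, for all values $j,j'$:

- $o_{i-1}\to(i,1,j)$, of weight $j\beta^{L-1}$;
- $(i,t-1,j')\to(i,t,j)$ for $2\le t\le L$, of weight $j\beta^{L-t}$;
- $(i,L,j)\to o_i$, of weight $0$.

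These arcs form the *layers* $(i,1)$, $(i,t)$ and $(i,L+1)$, respectively. The number of arcs is $m=\Theta(rLq^2)=\Theta(d^{10})$.

The paths from $o_0$ to $o_r$ correspond one-to-one to tables. Write $P(a)$ for the set of arcs on the path of $a$. This path has weight $w(a)$. A set of arcs is *heavy* if it contains $P(a)$ for some table $a$, balanced or not, with $w(a)\ge\theta$.

**The classifier.** The scored OBDD $\kappa_d$ has one boolean feature $x_e$ and one non-terminal node for each arc $e$. Order the arcs by a topological order of their tails. The root is the node of the first arc leaving $o_0$. The node of $e$ tests $x_e$ and proceeds as follows.

- If $x_e=1$, it scores the weight of $e$ and moves to the first arc leaving the head of $e$. If that head is $o_r$, it moves to a terminal.
- If $x_e=0$, it scores $0$ and moves to the next arc with the same tail. If there is none, it scores $-2\theta$ and moves to another terminal.

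The threshold is $\theta$. The scores have $O(L\log\beta)=O(d^3\log d)$ bits. The instance to be explained is $\mathbf 0$, for which $\kappa_d(\mathbf 0)=0$.

**Proposition 2.** *The weak CXps of $(\kappa_d,\mathbf 0)$ are the heavy sets.*

*Proof.* Suppose $Z\supseteq P(a)$ and $w(a)\ge\theta$. Setting exactly the features of $P(a)$ to $1$ gives total score $w(a)$, and so class $1$.

Conversely, suppose $\mathbf x$ is $0$ outside $Z$ and has class $1$. Its evaluation avoids the score $-2\theta$, since otherwise the total would be at most $0$. It therefore traces a path from $o_0$ to $o_r$ of weight at least $\theta$. Every arc $e$ of that path has $x_e=1$, and so lies in $Z$. ∎

**Conflicts.** For $b\in\mathbb B$, let $Z(b)$ contain all arcs of $H_d$ except the following, in each row $i$:

- the arcs that leave a vertex on the path of $b$ and enter a vertex $(i,t,j)$ with $j>b_{i,t}$;
- the arc $(i,L,b_{i,L})\to o_i$.

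**Definition 4.** Let $a$ be a table and $b\in\mathbb B$. A pair $(i,t)$ with $1\le t\le L+1$ is a *conflict* of $(a,b)$, in column $t$, if both of the following hold:

1. $t=1$ or $a_{i,t-1}=b_{i,t-1}$;
2. $t=L+1$ or $a_{i,t}>b_{i,t}$.

Thus $(i,t)$ is a conflict iff the arc of $P(a)$ in layer $(i,t)$ is missing from $Z(b)$.

**Example 1.** For illustration, take $r=2$, $L=3$ and $q=3$, so that $\beta=6$ and $\theta=129$. The tables
$$a=\begin{pmatrix}1&2&0\\2&1&3\end{pmatrix},\qquad b=\begin{pmatrix}1&0&1\\2&3&2\end{pmatrix}$$
are balanced. The only conflict of $(a,b)$ is $(1,2)$. Although $a_{2,3}>b_{2,3}$, the pair $(2,3)$ is not a conflict, because $a_{2,2}\neq b_{2,2}$.

**Proposition 3.** *For all $a,b\in\mathbb B$, the set $P(a)$ is heavy and the set $Z(b)$ is not.*

*Proof.* The first claim holds because $w(a)=\theta$. For the second, let $c$ be any table with $P(c)\subseteq Z(b)$, so that $(c,b)$ has no conflict. Row $i$ of $c$ differs from row $i$ of $b$, since otherwise $(i,L+1)$ would be a conflict. At the first difference, $c$ has the smaller entry, since otherwise that cell would be a conflict. As $\beta>q$, every row of $c$ is a smaller number than the same row of $b$. Hence $w(c)<w(b)=\theta$. ∎

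## 4 A Lower Bound for Networks

This section shows that no network with at most $2^d$ nodes accepts all the sets $P(a)$ and rejects all the sets $Z(b)$, for $a,b\in\mathbb B$.

The proof fixes a suitable table $a$ and repeatedly halves an accepting path for $P(a)$. It keeps a stock of tables $b$ that block the current subpath, each of which conflicts with $a$ in a single column. A halving step may lose half of this stock. The main task is to replenish the stock by moving the conflicts to earlier columns.

### 4.1 Moving Conflicts

**Definition 5.** Let $a,b\in\mathbb B$ and $1\le t\le L$. Then $b$ is a *$t$-witness* for $a$ if the two tables agree in columns $1,\dots,t$, and $(a,b)$ has no conflict in any column after $t+1$. For $Y\subseteq\mathbb B$, let
$$T(a,Y)=\{t : Y\text{ contains a $t$-witness for }a\}.$$

All conflicts with a $t$-witness lie in column $t+1$. In Example 1, $b$ is a 1-witness for $a$. Note also that $T(a,Y\cup Y')=T(a,Y)\cup T(a,Y')$.

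**Definition 6.** Let $1\le h<t\le L$. An ordered pair $(a,a')$ of balanced tables is an *$(h,t)$-detour* if:

1. $a$ and $a'$ agree outside columns $h+1,\dots,t$;
2. $(a,a')$ has no conflict in columns $h+2,\dots,t$;
3. $a$ and $a'$ differ in every cell of column $t$.

**Proposition 4.** *If $(a,a')$ is an $(h,t)$-detour, then every $t$-witness $b$ for $a'$ is an $h$-witness for $a$.*

*Proof.* The table $b$ equals $a'$ up to column $t$. Hence it agrees with $a$ up to column $h$, and $(a,b)$ has no conflict in columns $h+2,\dots,t$. There is no conflict in column $t+1$, because $a_{i,t}\ne a'_{i,t}=b_{i,t}$ for all $i$. Conflicts in later columns depend only on entries after column $t$. There $a$ equals $a'$, and $(a',b)$ has no such conflict. ∎

### 4.2 Finding Detours

The next step shows that even exponentially sparse sets of tables contain detours. It needs one estimate on random columns.

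**Proposition 5.** *Choose a balanced column uniformly at random, subject to prescribed values in at most $d$ cells. Each other cell then equals $0$ with probability at most $4/q$, and equals $q$ with probability at most $4/q$.*

*Proof.* Suppose $f$ cells are not prescribed, and their required sum is $S$. Then $S\ge rq/2-dq=rq/4$. By symmetry, the value $X$ of one such cell has $\mathrm E[X]=S/f\ge q/4$.

For $0\le j\le q$, the probability $\pi_j=\Pr[X=j]$ is proportional to the coefficient of $z^{S-j}$ in $(1+z+\dots+z^q)^{f-1}$. Set $\pi_j=0$ for $j>q$. A convolution of non-negative log-concave sequences without internal zeros is again such a sequence (Hoggar 1974). So $(\pi_j)$ is log-concave without internal zeros, which gives $\pi_0\pi_{j+k}\le\pi_j\pi_k$ for all $j,k\ge0$. Summing over $j$ and $k$ yields $\pi_0(1+\mathrm E[X])\le1$, and hence $\pi_0\le4/q$.

Replacing every entry $j$ by $q-j$ preserves balance and gives the bound on $\pi_q$. ∎

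**Proposition 6.** *Let $h\ge1$, and let $J$ be a set of $d$ multiples of $d$, all in the interval $(h,\ \min(h+4d^2,L)]$. If $B\subseteq\mathbb B$ and $|B|>32^{-d}|\mathbb B|$, then there are $t\in J$ and $a,a'\in B$ such that $(a,a')$ is an $(h,t)$-detour.*

*Proof.* For a set $G$ of cells, a *$G$-class* is an equivalence class of balanced tables under agreement on $G$. Let $\delta(G)$ be the largest value of $|B\cap Q|/|Q|$ over all $G$-classes $Q$. Enlarging $G$ refines the classes, so by averaging it cannot decrease $\delta(G)$. In particular, $32^{-d}<\delta(G)\le1$ for every $G$.

*Step 1: fixing cells.* We construct sets of cells $\emptyset=F_0\subseteq F_1\subseteq\cdots$. Given $F_k$, define:

- $t_k$, the largest column in $J$ that contains no cell of $F_k$;
- $G_k$, the union of $F_k$ and all cells outside columns $h+1,\dots,t_k$;
- $N_k$, the set of cells $(i,\tau)\notin G_k$ with $(i,\tau-1)\in F_k$.

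If some cell $e\notin G_k$ satisfies
$$\delta(G_k\cup N_k\cup\{e\})\ge32\,\delta(G_k),\tag{1}$$
then set $F_{k+1}=F_k\cup N_k\cup\{e\}$. Otherwise stop.

By induction, $F_k$ is a union of at most $k$ horizontal segments, each of at most $k$ cells. Indeed, $N_k$ extends each segment by at most one cell, and $e$ forms one more segment. For $k\le d-1$, each segment meets at most one column of $J$, so $t_k$ exists.

Since $t_{k+1}\le t_k$, we have $G_{k+1}\supseteq G_k\cup N_k\cup\{e\}$. It follows that $\delta(G_k)>32^{k-d}$. For $k=d-1$, the right-hand side of (1) would exceed $1$. The construction therefore stops at some $k\le d-1$.

Write $F,G,N,t$ for the final objects. The cells of $F\cup N$ lie in fewer than $d$ rows. At most $r\cdot4d^2=16d^3$ cells lie outside $G$.

Let $Q$ be a $G$-class attaining $\delta(G)$. Let $\nu$ be the uniform distribution on $Q$, and $\mu$ the uniform distribution on $B\cap Q$. Take a cell $e\notin G$ and a $(G\cup N\cup\{e\})$-class $Q'\subseteq Q$. Because (1) fails,
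$$\mu(Q')=\frac{|B\cap Q'|}{\delta(G)\,|Q|}\le 32\,\frac{|Q'|}{|Q|}=32\,\nu(Q').\tag{2}$$
Thus every event determined by the entries in $N\cup\{e\}$ is at most $32$ times as likely under $\mu$ as under $\nu$.

*Step 2: sampling a pair.* Let $\lambda(a)$ be the restriction of $a$ to $N$, taken modulo integer multiples of the all-ones vector. So $\lambda(a)=\lambda(a')$ iff $a'-a$ is constant on $N$. If $N$ is empty, $\lambda$ takes a single value.

Draw $a$ from $\mu$. Then draw $a'$ from $\mu$ conditioned on $\lambda(a')=\lambda(a)$. Fix a cell $e\notin G$. Write $\mu(y,j)$ for the $\mu$-probability that $\lambda$ equals $y$ and cell $e$ holds $j$, and write $\mu(y)$ for its sum over $j$. Define $\nu(y,j)$ likewise. By (2),
$$\Pr[a_e=a'_e]=\sum_{y:\,\mu(y)>0}\sum_j\frac{\mu(y,j)^2}{\mu(y)}\le\sum_y\max_j\mu(y,j)\le32\sum_y\max_j\nu(y,j).\tag{3}$$
For each $y$, choose a value $j(y)$ that maximizes $\nu(y,j)$. The last sum in (3) is then $\nu(E)$, where
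$$E=\{c\in Q: c_e=j(\lambda(c))\}.$$

*Step 3: bounding $\nu(E)$.* We choose an $r\times L$ matrix $u$ with entries in $\{-1,0,1\}$ that vanishes on $G$, has zero column sums, is constant on $N$, and has $u_e=1$.

- If $e\notin N$, put $1$ in $e$, and $-1$ in another cell of the same column outside $G\cup N$.
- If $e\in N$, put $1$ in every cell of $N$. In each column, put $-1$ in equally many cells outside $G\cup N$.

All other entries are $0$. Both choices are possible, since each of the columns $h+1,\dots,t$ has fewer than $d$ cells in $G\cup N$ and more than $3d$ other cells.

Along a line $\{c+ku:k\in\mathbb Z\}$, the value of $\lambda$ is constant and the entries in cell $e$ are all distinct. So each such line contains at most one point of $E$.

Each line that meets $Q$ has a last point $c$ in $Q$. Adding $u$ preserves the column sums and the entries in $G$. Hence $c+u\notin Q$ means that $c$ has an entry $q$ where $u$ is $1$, or an entry $0$ where $u$ is $-1$. Under $\nu$, the columns $h+1,\dots,t$ are distributed as in Proposition 5. Counting lines by their last points therefore gives
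$$\nu(E)\le\nu\{c:c+u\notin Q\}\le\frac4q\,|\mathrm{supp}(u)|.$$
Together with (3), this shows that $\Pr[a_e=a'_e]$ is at most $256/q$ for $e\notin G\cup N$, and at most $256|N|/q$ for $e\in N$.

*Step 4: the detour.* The events $a_e=a'_e$ for $e\in N$ all coincide, because $a'-a$ is constant on $N$. So the probability that $a$ and $a'$ agree in some cell outside $G$ is at most
$$\frac{256}{q}\cdot16d^3=\frac{4096}{5000}<1 .$$
Hence there are $a,a'\in B$ that agree exactly on $G$ and whose difference is constant on $N$. Exchanging them if necessary, we may assume that $a_e<a'_e$ for all $e\in N$.

Condition 1 of Definition 6 holds by the definition of $G$. Condition 3 holds because column $t$ has no cell in $G$. For condition 2, suppose $h+2\le\tau\le t$ and $a_{i,\tau-1}=a'_{i,\tau-1}$. Then $(i,\tau-1)\in F$, so $(i,\tau)$ lies in $G$ or in $N$. In both cases $a_{i,\tau}\le a'_{i,\tau}$, and so $(i,\tau)$ is not a conflict. ∎

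### 4.3 Halving an Accepting Path

**Proposition 7.** *Suppose a network with at most $2^d$ nodes rejects $Z(b)$ for every $b\in\mathbb B$. Then it accepts $P(a)$ for at most a fraction $2d^22^{-d}$ of the tables $a\in\mathbb B$. In particular, every network that accepts exactly the heavy sets has more than $2^d$ nodes.*

*Proof.* Split the multiples of $d$ in $\{1,\dots,L\}$ into consecutive *windows*
$$W_j=\{d(2dj+k):1\le k\le2d\},\qquad 0\le j\le d .$$
For nodes $p,p'$ and $0\le j\le d$, say that a set $Z$ *connects* $(p,p',j)$ if some path from $p$ to $p'$ with at most $2^j$ edges is open under $Z$. Define
$$Y(p,p',j)=\{b\in\mathbb B: Z(b)\text{ does not connect }(p,p',j)\}.$$

*Exceptional tables.* Call $a\in\mathbb B$ *exceptional* if there are nodes $p,p'$ and $1\le j\le d$ such that $T(a,Y(p,p',j-1))$ contains at least $d$ columns of $W_j$, but does not contain all of $W_{j-1}$.

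Fix $p,p',j$, a set $J\subseteq W_j$ of size $d$, and a column $h\in W_{j-1}$. Let $Y=Y(p,p',j-1)$ and
$$B=\{a\in\mathbb B: J\subseteq T(a,Y),\ h\notin T(a,Y)\}.$$
Suppose that $a,a'\in B$ formed an $(h,t)$-detour with $t\in J$. Then $Y$ would contain a $t$-witness for $a'$. By Proposition 4, this would be an $h$-witness for $a$, contradicting $a\in B$. Since $h<t\le h+4d^2$ for all $t\in J$, Proposition 6 gives $|B|\le32^{-d}|\mathbb B|$.

There are at most $4^dd$ choices of $(p,p',j)$, and for each of them at most $4^d\cdot2d$ choices of $(J,h)$. The fraction of exceptional tables is therefore at most
$$2d^2\cdot16^d\cdot32^{-d}=2d^22^{-d}.$$

*The descent.* Suppose, for a contradiction, that $a$ is not exceptional and that $P(a)$ is accepted. For $j=d,d-1,\dots,0$ we find nodes $p,p'$ such that
$$P(a)\text{ connects }(p,p',j)\quad\text{and}\quad W_j\subseteq T(a,Y(p,p',j)).\tag{4}$$

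For $j=d$, take the endpoints of a simple accepting path open under $P(a)$. It has fewer than $2^d$ edges. Every $Z(b)$ is rejected, so $Y(p,p',d)=\mathbb B$. It remains to see that $\mathbb B$ contains a $t$-witness for $a$ for every $t$. Keep the first $t$ columns of $a$, and replace each later column by a balanced column that differs from it in every cell. For the replacement, give half of the rows the value $q/2+k$ and the other half $q/2-k$. Each row excludes at most one $k\in\{0,\dots,q/2\}$, so a suitable $k$ exists. The resulting table is a $t$-witness.

Now assume (4) for some $j\ge1$. Splitting the open path gives a node $p''$ such that $P(a)$ connects both $(p,p'',j-1)$ and $(p'',p',j-1)$. Any set that connects these two triples also connects $(p,p',j)$. Hence
$$Y(p,p',j)\subseteq Y(p,p'',j-1)\cup Y(p'',p',j-1).$$
For one of the two sets $Y$ on the right, $T(a,Y)$ thus contains at least $d$ of the $2d$ columns of $W_j$. Since $a$ is not exceptional, $T(a,Y)$ contains $W_{j-1}$. This establishes (4) for $j-1$.

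Finally, consider (4) for $j=0$. The set $Y(p,p',0)$ is non-empty, so $p\ne p'$ and no unlabeled edge leads from $p$ to $p'$. Hence some edge from $p$ to $p'$ is labeled with an arc $e\in P(a)$, say in layer $(i,\tau)$. Every $b\in Y(p,p',0)$ has $e\notin Z(b)$, so $(i,\tau)$ is a conflict of $(a,b)$. Such a table $b$ can be a $t$-witness only for $t=\tau-1$. Thus $|T(a,Y(p,p',0))|\le1$, which contradicts (4).

The last claim follows from Proposition 3, because $2d^22^{-d}<1$ for $d\ge7$. ∎

## 5 Size Bounds

### 5.1 Scored OBDDs

**Proposition 8.** *For every $d\ge7$, the scored OBDD $\kappa_d$ has $m=\Theta(d^{10})$ features, $m$ non-terminal nodes and scores of $O(d^3\log d)$ bits. The smallest XpG representing $(\kappa_d,\mathbf 0)$ has more than $2^d$ nodes and at most $2^{O(d\log d)}$ nodes.*

*Proof.* The lower bound follows from Propositions 2 and 7, by viewing the XpG as a network.

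For the upper bound, we build an ordinary OBDD for $\kappa_d$. In each row $i$, a point $\mathbf x$ defines a walk from $o_{i-1}$ that always takes the first outgoing arc $e$ with $x_e=1$. The prediction is $1$ iff all $r$ walks reach the ends of their rows and the resulting table has weight at least $\theta$. A column sum differs from $rq/2$ by at most $\beta/2$. So the comparison with $\theta$ is decided by the first unbalanced column, and equality holds if there is none.

The new OBDD advances all the walks together, one column at a time. It stores the next feature to test, the current vertex of each walk, and the outcome of the comparison so far. This takes at most $3m(q+1)^r+2=2^{O(d\log d)}$ nodes, and it yields an XpG of no larger size. ∎

For this family, $n^{O(1)}2^{O(\ell^c)}=2^{o(d)}$ whenever $c<1/3$. So no bound of that form can replace the one in Proposition 1.

### 5.2 Tree-Augmented Naive Bayes Classifiers

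In a tree-augmented naive Bayes classifier, or TAN (Friedman, Geiger, and Goldszmidt 1997), the two class-conditional distributions are Bayesian networks on the same tree of features. The prediction is $1$ iff $\Pr(1,\mathbf x)>\Pr(0,\mathbf x)$. If the parameters are positive, the likelihood ratio factorizes over the tree. It can then be maximized or minimized over any set of free features by dynamic programming. One AXp and one CXp can therefore be found in polynomial time.

**Proposition 9.** *For every $d\ge7$, there are a TAN with at most $2m=O(d^{10})$ features and an instance for which every representing XpG has more than $2^d$ nodes. The tree is a path of multi-valued features with boolean leaves attached. The parameters are positive rationals, and the whole description has $d^{O(1)}$ bits.*

*Proof.* Number the layers of $H_d$ from $o_0$ to $o_r$. For the $k$-th layer, introduce a feature $z_k$ whose values are the arcs of that layer. These features form the path. For each arc $e$ of that layer, attach a boolean leaf $x_e$ to $z_k$. Let $S$ be the sum of the following terms, each of which depends on one feature or on two adjacent features:

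- for each $k$, the weight of $z_k$;
- for each two consecutive layers, $-2\theta$ if the head of $z_k$ is not the tail of $z_{k+1}$, and $0$ otherwise;
- for each arc $e$ of the $k$-th layer, $-2\theta$ if $z_k=e$ and $x_e=0$, and $0$ otherwise.

The terms of the first kind add up to at most $2\theta$. Thus $S\ge\theta$ iff the $z_k$ form a path of weight at least $\theta$, all of whose arcs $e$ have $x_e=1$.

Let $\Phi$ be the sum of the maximum absolute values of the terms, and let $\eta=1/(4\Phi^2)$. Define $\Pi=\prod_\varphi(1+\eta\varphi)$, where $\varphi$ ranges over the terms. All factors are positive, and
$$|\Pi-1-\eta S|\le \exp(\eta\Phi)-1-\eta\Phi\le(\eta\Phi)^2=\eta/4 .$$
Since $S$ is an integer, $S\ge\theta$ iff $\Pi>1+\eta(\theta-\tfrac12)$.

Let the distribution of class $1$ be proportional to $\Pi$, and let that of class $0$ be uniform. Both factorize over the tree, so both are Bayesian networks on it. Choose the prior so that the posterior odds of class $1$ equal $\Pi/(1+\eta(\theta-\frac12))$. The resulting TAN predicts $1$ iff $S\ge\theta$.

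The values of $\Pi$ are rationals with a common denominator and $d^{O(1)}$ bits, and $\log|\mathbb F|=d^{O(1)}$. So every sum of such values has $d^{O(1)}$ bits. The same then holds for the conditional probabilities and the prior.

Take any instance with all $x_e=0$. It has class $0$. A set of arcs, together with all the features $z_k$, is a weak CXp iff that set of arcs is heavy. Given a representing XpG, form its network and erase the labels that are features $z_k$. The result accepts exactly the heavy sets, so Proposition 7 applies. ∎

### 5.3 Monotone Formulas for Shortest Paths

Fix a directed graph with a source, a sink and arc lengths, and fix a bound. The *threshold shortest-path function* has one boolean input per arc. It equals $1$ iff the arcs set to $1$ contain a source-sink path whose length is at most the bound.

**Proposition 10.** *For every $d\ge7$, there is a threshold shortest-path function that requires monotone formulas with at least $2^d$ leaves, and monotone fan-in-two circuits of depth at least $d$. Its graph is acyclic, with $m=\Theta(d^{10})$ arcs and positive integer lengths of $O(d^3\log d)$ bits.*

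*Proof.* Every source-sink path of $H_d$ has $r(L+1)$ arcs. Give an arc of weight $w$ the length $3\theta-w$, and use the bound $3\theta r(L+1)-\theta$. The resulting function is the indicator of the heavy sets.

A monotone formula with $k$ leaves gives a network with at most $k+1$ nodes, by composing in series for conjunction and in parallel for disjunction. Proposition 7 gives $k\ge2^d$. A fan-in-two circuit of depth $D$ unfolds into a formula with at most $2^D$ leaves, so $D\ge d$. ∎

## 6 Related Work

XpG's are due to Huang et al. (2021a). Polynomial-time explanations are also known for linear and naive Bayes classifiers (Marques-Silva et al. 2020) and for d-DNNF classifiers (Huang et al. 2021b). Bayesian network classifiers have been explained by compiling their decision functions (Shih, Choi, and Darwiche 2018; Zhang and Darwiche 2026). Proposition 9 differs from a lower bound on such compilation, because it applies to a graph built for a single instance, with no restriction on repeated tests.

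For a linear classifier, the weak CXps are described by a monotone weighted threshold function. Beimel and Weinreb (2006) compute every such function with unbounded fan-in monotone circuits of polynomial size and logarithmic depth, and hence with monotone formulas of size $m^{O(\log m)}$. The series-parallel network of such a formula yields the XpG mentioned in Section 1. Each non-accepting node is replaced by a chain of tests, one per outgoing edge, linked by 1-edges and ending in a 1-terminal. The original edges become 0-edges. Chen, Oliveira, and Servedio (2017) prove lower bounds for weighted threshold functions against monotone majority circuits of small depth.

Lower bounds of the form $2^{m^{\Omega(1)}}$ on monotone formulas are known for other tractable functions, including matching (Raz and Wigderson 1992) and generation (Raz and McKenzie 1999). The functions studied here are harder to treat by such methods. By repeated squaring, the maximum path weight is computed in depth $O(\log^2m)$ with binary $\max$ and $+$ gates. Consequently, no argument that also bounds the depth of monotone *real* circuits can prove Proposition 10. This includes the method of Raz and McKenzie, as extended by Bonet et al. (2000).

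The closest earlier result is that of de Rezende et al. (2020), who separate monotone real formulas from monotone boolean formulas by a rank argument. Their bound has a better exponent, but it concerns a function derived from pebbling formulas and allows general monotone real gates. Proposition 10 gives a depth separation for shortest paths, where the real circuit needs only $\max$, $+$ and a final threshold.

Several ingredients of Section 4 have earlier sources. Conflicts are an oriented, multi-row variant of the fork game of Grigni and Sipser (1995). Path halving is due to Savitch (1970). Discarding a few exceptional inputs per subfunction follows the method of approximations (Razborov 1985). Witnesses play a role similar to the limit vectors of Håstad, Jukna, and Pudlák (1995). Fixing coordinates to increase density is standard in lifting theorems (Göös, Pitassi, and Watson 2017). The new ingredient is Proposition 6, together with its use for moving conflicts.

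## 7 Conclusions

Adding scores to the edges of an OBDD keeps explanations computable in polynomial time. With scores of polynomial bit length, however, it can increase the size of the smallest XpG from linear to $2^{\Omega(m^{1/10})}$. The same obstruction holds for TANs with multi-valued features. A polynomial-time explainer for these families therefore cannot rely on constructing an XpG.

The exponent $1/10$ is not claimed to be optimal over all scored OBDDs. The construction also uses diagrams of growing width and TAN features with growing domains. The paper leaves open whether similar bounds hold for constant width, or for TANs with only boolean features.

## References

Beimel, A., and Weinreb, E. 2006. Monotone circuits for monotone weighted threshold functions. *Inf. Process. Lett.* 97(1).

Bonet, M. L.; Esteban, J. L.; Galesi, N.; and Johannsen, J. 2000. On the relative complexity of resolution refinements and cutting planes proof systems. *SIAM J. Comput.* 30(5).

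Chen, X.; Oliveira, I. C.; and Servedio, R. A. 2017. Addition is exponentially harder than counting for shallow monotone circuits. In *STOC*. arXiv:1508.03061.

de Rezende, S. F.; Meir, O.; Nordström, J.; Pitassi, T.; Robere, R.; and Vinyals, M. 2020. Lifting with simple gadgets and applications to circuit and proof complexity. In *FOCS*.

Friedman, N.; Geiger, D.; and Goldszmidt, M. 1997. Bayesian network classifiers. *Mach. Learn.* 29.

Göös, M.; Pitassi, T.; and Watson, T. 2017. Query-to-communication lifting for BPP. In *FOCS*.

Grigni, M., and Sipser, M. 1995. Monotone separation of logarithmic space from logarithmic depth. *J. Comput. Syst. Sci.* 50(3).

Håstad, J.; Jukna, S.; and Pudlák, P. 1995. Top-down lower bounds for depth-three circuits. *Comput. Complex.* 5(2).

Hoggar, S. G. 1974. Chromatic polynomials and logarithmic concavity. *J. Comb. Theory B* 16(3).

Hosaka, K.; Takenaga, Y.; Kaneda, T.; and Yajima, S. 1997. Size of ordered binary decision diagrams representing threshold functions. *Theor. Comput. Sci.* 180.

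Huang, X.; Izza, Y.; Ignatiev, A.; and Marques-Silva, J. 2021a. On efficiently explaining graph-based classifiers. In *KR*. arXiv:2106.01350.

Huang, X.; Izza, Y.; Ignatiev, A.; Cooper, M. C.; Asher, N.; and Marques-Silva, J. 2021b. Efficient explanations for knowledge compilation languages. arXiv:2107.01654.

Ignatiev, A.; Narodytska, N.; Asher, N.; and Marques-Silva, J. 2020. From contrastive to abductive explanations and back again. In *AIxIA*.

Karchmer, M., and Wigderson, A. 1990. Monotone circuits for connectivity require super-logarithmic depth. *SIAM J. Discret. Math.* 3(2).

Lai, Y.-T., and Sastry, S. 1992. Edge-valued binary decision diagrams for multi-level hierarchical verification. In *DAC*.

Marques-Silva, J.; Gerspacher, T.; Cooper, M. C.; Ignatiev, A.; and Narodytska, N. 2020. Explaining naive Bayes and other linear classifiers with polynomial time and delay. In *NeurIPS*.

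Raz, R., and McKenzie, P. 1999. Separation of the monotone NC hierarchy. *Combinatorica* 19(3).

Raz, R., and Wigderson, A. 1992. Monotone circuits for matching require linear depth. *J. ACM* 39(3).

Razborov, A. A. 1985. Lower bounds on the monotone complexity of some Boolean functions. *Dokl. Akad. Nauk SSSR* 281(4).

Savitch, W. J. 1970. Relationships between nondeterministic and deterministic tape complexities. *J. Comput. Syst. Sci.* 4(2).

Shih, A.; Choi, A.; and Darwiche, A. 2018. A symbolic approach to explaining Bayesian network classifiers. In *IJCAI*. arXiv:1805.03364.

Zhang, Y., and Darwiche, A. 2026. Scaling the explanation of multi-class Bayesian network classifiers. arXiv:2603.14594.
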